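\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title[]{An H-Theorem for the Kaczmarz Kac Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Kaczmarz Kac walk picks two rows of an $m \times n$ matrix at random and makes one orthogonal to the other. This step cannot be undone. We show that it is nonetheless one half of a reversible collision, so that the mean-field limit $m \to \infty$ is a Boltzmann equation with an H-theorem. For $n \geq 3$ and a large class of initial data, singular ones included, the distribution of the rows becomes uniform at the sharp exponential rate $2(n^2-4)/(n^3-n)$. The rows of a finite matrix equidistribute after $O(m)$ steps and remain equidistributed for exponentially long. Then, after $e^{\Theta(m)}$ steps, the walk comes to a complete halt.
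\end{abstract}

\maketitle

\section{Introduction and Results}

\subsection{The Kaczmarz Kac walk.}
Let $A \in \mathbb{R}^{m \times n}$ have rows $A_1, \dots, A_m$ of length 1. Steinerberger \cite{stein} and, independently, Detherage--Shah \cite{ds1} proposed the following way of improving its conditioning.
\begin{quote}
\textbf{Kaczmarz Kac Walk.} Draw an ordered pair $i \neq j$ uniformly at random. Unless $A_i = \pm A_j$, set
\begin{equation} \label{step}
A_j \leftarrow \frac{A_j - \langle A_i, A_j \rangle A_i}{\sqrt{1 - \langle A_i, A_j \rangle^2}}.
\end{equation}
\end{quote}
We write $A^{(k)}$ for the matrix after $k$ steps. The name alludes to Kac's model of a gas \cite{kac}. Kac's collisions are rotations: they are reversible and preserve volume, and this is why his model obeys Boltzmann's H-theorem. The step \eqref{step} is a projection, its image has measure zero, and \cite{stein} stresses how different the two models are.

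Does the Kaczmarz Kac walk have an H-theorem all the same? It does, and this determines what happens to tall matrices. In particular, it accounts for two numerical observations in \cite{stein}: the rows form four clusters when $n=2$ but look random when $n=3$.

\subsection{A hidden collision.}
The sign of a row is irrelevant, so we regard rows as lines. Let $\Omega = \mathbb{RP}^{n-1}$, let $d(x,y) \in [0,\pi/2]$ be the angle between two lines and let $\sigma$ be the uniform probability measure on $\Omega$. Lines are represented by unit vectors whenever convenient. For $x \neq y$, let $x \circ y$ be the line spanned by $x - \langle x,y \rangle y$, and put $x \circ x = x$. Let $Q(\mu, \nu)$ be the image of $\mu \otimes \nu$ under $(x,y) \mapsto x \circ y$. The empirical distribution $\mu^{(k)}$ of the rows of $A^{(k)}$ satisfies
\begin{equation} \label{drift}
\mathbb{E}\left[ \mu^{(k+1)} - \mu^{(k)} \,\middle|\, A^{(k)} \right] = \frac{Q(\mu^{(k)}, \mu^{(k)}) - \mu^{(k)}}{m-1}.
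\end{equation}
In the time $t = k/(m-1)$, the mean-field equation is therefore
\begin{equation} \label{boltz}
\frac{\partial}{\partial t} \mu_t = Q(\mu_t, \mu_t) - \mu_t.
\end{equation}
We have $\|Q(\mu,\nu)\| \leq \|\mu\| \|\nu\|$ in the total variation norm, and Picard iteration gives a unique solution for every probability measure $\mu_0$.

Equation \eqref{boltz} does not see whether one row of the pair is updated or both are. The main observation is that updating both,
$$ T(x,y) = (x \circ y, \, y \circ x),$$
loses no information: $T$ rotates the two lines by a right angle in their common plane and swaps them (see Fig. \ref{fig:1}).

\begin{figure}[h!]
\centering
\begin{tikzpicture}[scale=1.5]
\draw[thick] (190:1) -- (10:1);
\draw[thick] (220:1) -- (40:1);
\draw[thick, dashed] (280:1) -- (100:1);
\draw[thick, dashed] (310:1) -- (130:1);
\filldraw (0,0) circle (0.025cm);
\node at (10:1.15) {$y$};
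\node at (40:1.15) {$x$};
\node at (97:1.15) {$x \circ y$};
\node at (135:1.25) {$y \circ x$};
\end{tikzpicture}
\caption{The collision $T$. Applying it twice restores the pair.}
\label{fig:1}
\end{figure}

For a probability measure $\mu = f \sigma$, let $H(\mu) = \int f \log f \, d\sigma$, and let $H(\mu) = \infty$ if $\mu$ has no density. Let $I(\mu) \geq 0$ be the mutual information of $x \circ y$ and $y \circ x$, where $x$ and $y$ are independent with law $\mu$.

\begin{thm}[H-theorem] \label{thm1}
Let $n \geq 3$ and $H(\mu) < \infty$. Then
$$ H(Q(\mu,\mu)) = H(\mu) - \frac{1}{2} I(\mu),$$
and $I(\mu) = 0$ if and only if $\mu = \sigma$.
\end{thm}

\subsection{Main Results}
The rows of a tall matrix often lie on a curve or a surface, and then the entropy is infinite. We call a probability measure on $\Omega$ \emph{admissible} if
\begin{enumerate}
\item[(i)] it is not concentrated on $V \cup V^{\perp}$ for any subspace $0 \neq V \neq \mathbb{R}^n$, and
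\item[(ii)] it is not singular with respect to the volume measure of some $C^1$ submanifold of $\Omega$ of positive dimension.
\end{enumerate}
Every measure with a density is admissible. So is the law of a Vandermonde row $(1,s,\dots,s^{n-1})$ when $s$ has a density.

\begin{thm} \label{thm2}
Let $n \geq 3$ and let $\mu_0$ be admissible. Then the solution of \eqref{boltz} satisfies
$$ \| \mu_t - \sigma \| \leq C(\mu_0) \, e^{-\lambda_n t}, \qquad \mbox{where} \qquad \lambda_n = \frac{2(n^2-4)}{n(n^2-1)}.$$
There are smooth initial densities for which $\|\mu_t - \sigma\| \geq c \, e^{-\lambda_n t}$ with $c>0$.
\end{thm}

Condition (i) is necessary because $V \cup V^{\perp}$ is closed under $\circ$. Condition (ii) cannot simply be dropped, since purely atomic measures remain purely atomic. The slowest modes are the spherical harmonics of degree 4, and $\lambda_n$ vanishes at $n=2$. The four-fold pattern that survives in the plane is thus the last to disappear in every other dimension.

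We now return to matrices. Let $W$ be the 1-Wasserstein distance on $(\Omega,d)$. A matrix is \emph{frozen} if any two rows are parallel or orthogonal; these are the matrices that no step can change. Let $\tau$ be the first $k$ for which $A^{(k)}$ is frozen.

\begin{thm} \label{thm3}
Let $n \geq 3$ and let $A \in \mathbb{R}^{m \times n}$ have rows of length $1$.
\begin{enumerate}
\item[(a)] For every admissible $\rho$ and all $p, \varepsilon \in (0,1)$, there are $\eta, c, C > 0$, independent of $m$ and $A$, with the following property. If some set of at least $pm$ rows has empirical distribution within $W$-distance $\eta$ of $\rho$, then
$$ \mathbb{P}\left( W(\mu^{(k)}, \sigma) \leq \varepsilon \quad \mbox{for all} \quad Cm \leq k \leq e^{cm} \right) \geq 1 - Ce^{-cm}.$$
\item[(b)] With no further assumption on $A$, we have $\mathbb{E}\, \tau \leq e^{11 n^2 m}$.
\end{enumerate}
\end{thm}

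The remaining rows in (a) are arbitrary. Since $x \mapsto \langle x,v \rangle^2$ is 1-Lipschitz for unit $v$, on the event in (a) all singular values satisfy
$$ \left| \frac{\sigma_{\ell}(A^{(k)})^2}{m} - \frac{1}{n} \right| \leq \varepsilon.$$
A bounded number of updates per row thus brings the condition number as close to 1 as we like. By (b), this equilibrium is temporary. A frozen matrix has at most $n$ distinct lines, and measures with at most $n$ atoms are bounded away from $\sigma$. Taking $\varepsilon$ small in (a), we get
$$ e^{cm} \leq \tau \leq e^{12 n^2 m}$$
with probability exponentially close to 1. For $n=2$, in contrast, $\mathbb{E}\,\tau \leq (m-1)^2$ (see \S \ref{plane}).

The constants $C(\mu_0), \eta, c, C$ come from compactness arguments and are not explicit. We also do not know whether (i) alone implies that $\mu_t \to \sigma$ weakly.

\subsection{Related results.}
Steinerberger \cite{stein} proved a one-step inequality which gives growth in expectation along singular directions with singular value below 1. He also derived, heuristically, a mean-field equation for $n=2$. Detherage--Shah \cite{ds1} proved that linearly independent rows converge to an orthonormal system, with a rate, by following the volume they span; see \cite{ds2} for random pivoting in other factorizations. This volume is 0 when $m>n$, and we know of no earlier theorem on the long-time behavior of tall matrices.

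Once $T$ has been found, the identity in Theorem \ref{thm1} is Boltzmann's classical argument; see \cite{caputo, rsw} for a general framework on finite spaces. The walk is then an instance of Nanbu's scheme \cite{nanbu}, in which only one collision partner is updated. Carlen--Degond--Wennberg \cite{cdw} derive kinetic limits of irreversible pair interactions on bounded time intervals and show that chaos can be lost later. For Kac's program with estimates uniform in time, see Mischler--Mouhot \cite{mm}; Theorem \ref{thm3}(b) rules out such estimates here.

We borrow three ideas from kinetic theory: Wild's expansion into iterated collisions \cite{wild}, the compactness of the gain term found by Lions \cite{lions}, and the splitting of a solution into a regular part and a decaying remainder, as in Mouhot--Villani \cite{mv}. The versions we need are proved below. The particular difficulties of our setting are that the collision has no random scattering angle, that it is discontinuous on the diagonal, and that there are many singular equilibria.

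\section{Proofs}
Until \S \ref{plane}, we fix $n \geq 3$ and write $\lambda = \lambda_n$. Constants $c, C>0$ may change from line to line. After proving Theorem \ref{thm1}, we show that $\sigma$ is stable in a topology weak enough to handle empirical measures (\S \ref{linear}, \S \ref{stable}). We then show that admissible data come close to $\sigma$ (\S \ref{density}, \S \ref{entropy}).

\subsection{Proof of Theorem \ref{thm1}}
Two Markov kernels appear throughout:
$$ B(x, \cdot) = Q(\delta_x, \sigma) \qquad \mbox{and} \qquad R(y, \cdot) = Q(\sigma, \delta_y).$$
Both commute with $O(n)$, and $R(y,\cdot)$ is the uniform distribution on the lines in $y^{\perp}$. The angle $\theta$ between a fixed line and a uniform one has density proportional to $\sin^{n-2} \theta$. Since $d(x, x \circ y) = \pi/2 - d(x,y)$ for $x \neq y$, the angle of a $B$-step has density proportional to $\cos^{n-2} \theta$. Two $R$-steps lead from $y$ to a uniform line in a hyperplane containing $y$, which gives $\sin^{n-3} \theta$. Thus, with respect to $\sigma$,
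\begin{equation} \label{kernels}
B(x, \cdot) \mbox{ has density } \cot^{n-2} d(x,\cdot), \qquad R^2(y, \cdot) \mbox{ has density } \frac{c}{\sin d(y,\cdot)}.
\end{equation}
Both densities lie in $L^q(\sigma)$ for some $q>1$.

\begin{proof}[Proof of Theorem \ref{thm1}]
If $x \neq y$ span the plane $\Pi$, then $T(x,y) = (y', x')$, where the prime denotes the perpendicular line within $\Pi$. Hence $T$ is an involution which preserves the angle and commutes with $O(n)$. An $O(n)$-invariant measure on $\Omega^2$ is determined by the law of the angle, so $T$ preserves $\sigma \otimes \sigma$. It follows that $T_*(\mu \otimes \mu)$ has entropy $2H(\mu)$ relative to $\sigma \otimes \sigma$. Both of its marginals equal $Q(\mu,\mu)$, and therefore
$$ 2H(\mu) = 2H(Q(\mu,\mu)) + I(\mu).$$
In particular, $Q(\sigma,\sigma) = \sigma$ and $I(\sigma) = 0$.

Suppose that $I(\mu) = 0$, and let $f,g$ be the densities of $\mu$ and $Q(\mu,\mu)$. Then $f(x)f(y) = g(x')g(y')$ almost everywhere. We can sample $\sigma \otimes \sigma$ by choosing a uniform plane $\Pi$ and then two lines in $\Pi$ with joint density proportional to $\sin^{n-2} d(x,y)$. For almost every $\Pi$, the identity thus holds for almost all pairs of lines in $\Pi$. Integrating it over both lines, and then over $y$ only, gives $f(x) = g(x')$. So $f(x) = g(z)$ for almost every orthogonal pair $(x,z)$. Let $z$ be uniform and let $x_1, x_2$ be independent and uniform in $z^{\perp}$. Then $f(x_1) = f(x_2)$ almost surely. By \eqref{kernels}, the pair $(x_1,x_2)$ has a positive density, so $f$ is constant.
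\end{proof}

\subsection{The linearized equation} \label{linear}
The kernels $B$ and $R$ are symmetric, and we use the same letters for their action on functions and on measures. We have
$$ Q(\sigma + h, \sigma + h) - (\sigma + h) = Lh + Q(h,h), \qquad L = B + R - \mathrm{Id}.$$
For $0 < r \leq 1$, let $d_r = \min(d/r, 1)$. For a signed measure $h$ of total mass 0, let
$$ |h|_r = \sup \left\{ \int \varphi \, dh : \ |\varphi(x) - \varphi(y)| \leq d_r(x,y) \mbox{ for all } x,y \right\} \leq \|h\|.$$
By Kantorovich duality, $|\mu - \nu|_r$ is the minimum of $\mathbb{E}\, d_r(X,Y)$ over all couplings of $\mu$ and $\nu$. In particular, $(2/\pi) W(\mu,\nu) \leq |\mu - \nu|_r \leq W(\mu,\nu)/r$.

\begin{lem} \label{gap}
The operator $L$ acts as $-\lambda$ on spherical harmonics of degree $4$. There is $C_0 = C_0(n) \geq 1$ such that, for all $h$ of mass $0$, all $r$ and all $t \geq 0$,
$$ \|e^{tL} h\| \leq C_0 e^{-\lambda t} \|h\|, \qquad |e^{tL} h|_r \leq C_0 e^{-\lambda t} |h|_r, \qquad |Lh|_r \leq 3 |h|_r.$$
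\end{lem}

\begin{proof}
Put $\kappa = (n-2)/2 \geq 1/2$. The zonal harmonic of degree $2\ell$ with value 1 at its pole is ${}_2F_1(-\ell, \ell + \kappa; \kappa + \frac12; \sin^2 \theta)$. By the Funk--Hecke formula, the eigenvalues $a_{\ell}$ of $B$ and $b_{\ell}$ of $R$ in degree $2\ell$ are its averages over the angle of one step. For $R$ we have $\sin^2 \theta = 1$, while for $B$ the variable $\sin^2 \theta$ has law $\mathrm{Beta}(\frac12, \kappa + \frac12)$. Hence
$$ a_{\ell} = {}_3F_2\left(-\ell, \ell + \kappa, \tfrac12; \kappa + \tfrac12, \kappa + 1; 1\right), \qquad b_{\ell} = (-1)^{\ell} \frac{(1/2)_{\ell}}{(\kappa + 1/2)_{\ell}}.$$
In particular, $a_1 = 1 - 1/(n-1)$, $b_1 = -1/(n-1)$ and
$$ a_2 = 1 - \frac{2(n+2)}{n(n-1)} + \frac{3(n+4)}{n(n^2-1)}, \qquad b_2 = \frac{3}{n^2-1},$$
so that $a_1 + b_1 < a_2 + b_2 = 1 - \lambda$. We claim that $a_{\ell} + b_{\ell} < 1 - \lambda$ for all $\ell \geq 3$ as well. Since $|b_{\ell}|$ is strictly decreasing, it suffices to show that $\Delta_{\ell} = a_{\ell} - a_{\ell+1} \geq 0$.

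The number $a_{\ell}$ is the Hahn polynomial $Q_{\ell}(x;\alpha,\beta,N)$ at $x = \beta = -1/2$, $\alpha = \kappa - 1/2$ and $N = -\kappa-1$. The three-term recurrence \cite[(9.5.3)]{kls} is a rational identity in the parameters, and here it reads
$$ u_{\ell} \Delta_{\ell} + v_{\ell} \Delta_{\ell-1} = \frac{a_{\ell}}{2} \qquad \mbox{for } \ell \geq 1,$$
where
$$ u_{\ell} = \frac{(\ell+\kappa)(\ell + \kappa + \frac12)(\ell + \kappa + 1)}{(2\ell + \kappa)(2\ell + \kappa + 1)}, \qquad v_{\ell} = \frac{\ell(\ell - \frac12)(\ell-1)}{(2\ell + \kappa - 1)(2\ell + \kappa)}.$$
With $D = 2\ell + \kappa - 1 > 1$, one computes
$$ u_{\ell-1} - v_{\ell} - \frac12 = \frac{(3\kappa - 1)D^2 + \kappa^3 + 3\kappa^2 - \kappa + 1}{4(D^2-1)} > 0.$$
We show by induction that $0 \leq u_{\ell} \Delta_{\ell} \leq a_{\ell}/2$. For $\ell = 0$ we have $u_0 \Delta_0 = 1/2 = a_0/2$. If the statement holds for $\ell - 1$, then
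$$ a_{\ell} = a_{\ell-1} - \Delta_{\ell-1} \geq (2u_{\ell-1} - 1) \Delta_{\ell-1} \geq 2 v_{\ell} \Delta_{\ell-1} \geq 0,$$
and the recurrence gives it for $\ell$. This proves the claim.

An operator whose kernel is an integrable function of $d(x,y)$ is compact on $C(\Omega)$ and on $L^2$, as one sees by approximating the kernel in $L^1$ by polynomials. By \eqref{kernels}, $(B+R)^2$ is compact on $C(\Omega)$, so the nonzero spectrum of $B+R$ consists of eigenvalues. On the continuous functions orthogonal to the harmonics of degree 0 and 4, the spectrum of $L$ is therefore a compact subset of $(-\infty, -\lambda)$. By the spectral radius formula, $\varphi \mapsto e^{tL}(\varphi - \int \varphi \, d\sigma)$ has norm at most $C_0 e^{-\lambda t}$ on $C(\Omega)$. Duality gives the first estimate.

Finally, let $G$ be a bounded operator on $C(\Omega)$ that commutes with $O(n)$. Given $x$ and $y$, there is a rotation $U$ with $Ux = y$ that moves no line by more than $d(x,y)$. If $\varphi$ is 1-Lipschitz for $d_r$, then
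$$ |G\varphi(x) - G\varphi(y)| = |G(\varphi - \varphi(U \cdot))(x)| \leq \|G\| \, d_r(x,y).$$
This gives the other two estimates.
\end{proof}

\subsection{Weak stability} \label{stable}
A collision can magnify small distances, so $Q(h,h)$ is not obviously negligible in a weak norm. We have to exclude that structure at a very fine scale grows until it becomes visible. The following compactness property is what prevents this.

\begin{lem} \label{compact}
Let $f_j$ and $g_j$ be uniformly integrable sequences of probability densities such that $f_j \sigma$ and $g_j \sigma$ converge weakly to $\sigma$. Then $\|Q(f_j \sigma, g_j \sigma) - \sigma\| \to 0$.
\end{lem}

\begin{proof}
Let $x,y$ be independent and uniform, and let $\mathcal{E}f = \mathbb{E}[f(x) \mid y, x \circ y]$. Given $y$ and $x \circ y$, the line $x$ has a density on the lines of the plane they span. The angle between two conditionally independent copies of $x$ thus has a density, which means that the kernel of $\mathcal{E}^*\mathcal{E}$ is an integrable function of the angle. So $\mathcal{E}$ is compact on $L^2$, and by \eqref{kernels} so is $R$. Both are contractions in $L^1$. By truncation, they map uniformly integrable sets to relatively compact subsets of $L^1$. By the Dunford--Pettis theorem, $f_j - 1$ and $g_j - 1$ tend to 0 weakly in $L^1$. Hence $\mathcal{E}(f_j - 1)$ and $R(g_j - 1)$ tend to 0 in norm. Now
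$$ Q(f_j \sigma, g_j \sigma) - \sigma = Q((f_j - 1)\sigma, g_j \sigma) + (R(g_j - 1))\sigma,$$
and for every $K$, the norm of the first term is at most
$$ \mathbb{E}\left[ g_j(y) \, |\mathcal{E}(f_j - 1)| \right] \leq K \|\mathcal{E}(f_j - 1)\|_{L^1} + 2 \int_{\{g_j > K\}} g_j \, d\sigma.$$
Let $j \to \infty$ and then $K \to \infty$.
\end{proof}

\begin{lem} \label{quad}
There are $C = C(n)$ and a function $\omega$, with $\omega(r) \to 0$ as $r \to 0$, such that every probability measure $\sigma + h$ satisfies
$$ |Q(h,h)|_r \leq C |h|_r^{3/2} + \omega(r).$$
\end{lem}

\begin{proof}
The vector $x - \langle x,y \rangle y$ is Lipschitz in $(x,y)$ and has length $\sin d(x,y)$. For $x \neq y$, this gives
$$ d(x \circ y, \tilde{x} \circ \tilde{y}) \leq C \, \frac{d(x,\tilde{x}) + d(y,\tilde{y})}{d(x,y)},$$
which is trivially also true when $\tilde{x} = \tilde{y}$. For random lines and $0 < \theta \leq 1$, we deduce
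\begin{equation} \label{lip}
\mathbb{E}\, d_r(X \circ Y, \tilde{X} \circ \tilde{Y}) \leq \mathbb{P}(d(X,Y) < \theta) + \frac{C}{\theta} \, \mathbb{E}\left[ d_r(X,\tilde{X}) + d_r(Y,\tilde{Y}) \right].
\end{equation}
Let $\mathcal{B}_r$ be the set of probability measures that can be coupled with $\sigma$ so that the distance is at most $r$ almost surely. We first show that
$$ \omega_0(r) = \sup_{\mu, \nu \in \mathcal{B}_r} |Q(\mu,\nu) - \sigma|_r \to 0 \qquad \mbox{as } r \to 0.$$
Fix $K \geq 1$. Let $X,Y$ be independent with laws $\mu, \nu \in \mathcal{B}_r$. Move each of them, independently, to a uniform point in the ball of radius $r/K$ around it, and call the new laws $\tilde{\mu}$ and $\tilde{\nu}$. Their densities are bounded by the ratio of the volumes of balls of radii $2r$ and $r/K$, which is at most $CK^{n-1}$. They are also within $W$-distance $2r$ of $\sigma$. By Lemma \ref{compact}, $\|Q(\tilde{\mu}, \tilde{\nu}) - \sigma\| \to 0$ as $r \to 0$, uniformly in $\mu$ and $\nu$. On the other hand, \eqref{lip} with $\theta = K^{-1/2}$ gives
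$$ |Q(\mu,\nu) - Q(\tilde{\mu}, \tilde{\nu})|_r \leq C(K^{-1/2} + r).$$
Since $K$ is arbitrary, $\omega_0(r) \to 0$.

Now let $\varepsilon = |h|_r \in (0,1]$, and couple $X \sim \sigma + h$ and $Z \sim \sigma$ with $\mathbb{E}\, d_r(X,Z) = \varepsilon$. Put $X^* = X$ if $d(X,Z) \leq r$ and $X^* = Z$ otherwise. Let $\sigma + h_1 \in \mathcal{B}_r$ be the law of $X^*$. Then $h = h_1 + h_2$ with $\|h_2\| \leq 2\varepsilon$. Bilinearity gives $|Q(h_1,h_1)|_r \leq 3\omega_0(r)$, and clearly $|Q(h_2,h_2)|_r \leq 4\varepsilon^2$. For a fixed line $x$, we apply \eqref{lip} with $\theta = \sqrt{\varepsilon}$ to the pairs $(x,Z)$ and $(x,X^*)$, and to the same pairs in reverse order. This gives
$$ |Q(\delta_x, h_1)|_r + |Q(h_1, \delta_x)|_r \leq C \sqrt{\varepsilon}.$$
Integrating in $x$ against $h_2$ bounds the two mixed terms by $C\varepsilon^{3/2}$.
\end{proof}

By a \emph{curve} we mean a family $(\nu_t)$ of probability measures that is either piecewise constant or continuous in total variation. Its \emph{defect} is
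$$ M_t = \nu_t - \nu_0 - \int_0^t \left( Q(\nu_s,\nu_s) - \nu_s \right) ds.$$
We fix an integer $t_0$ with $C_0 e^{-\lambda t_0} \leq 1/2$.

\begin{lem} \label{trap}
For every sufficiently small $\varepsilon > 0$, there is $r>0$ with the following property. If a curve satisfies $|\nu_0 - \sigma|_r \leq \varepsilon$ and $|M_t|_r \leq \varepsilon^2$ for $t \leq t_0$, then
$$ |\nu_t - \sigma|_r \leq 3C_0 \varepsilon \quad \mbox{for } t \leq t_0 \qquad \mbox{and} \qquad |\nu_{t_0} - \sigma|_r \leq \varepsilon.$$
\end{lem}

\begin{proof}
Choose $r$ with $\omega(r) \leq \varepsilon^2$ and put $h_t = \nu_t - \sigma$. The difference $h_t - M_t$ is continuous, and Duhamel's formula gives
\begin{equation} \label{duhamel}
h_t - M_t = e^{tL} h_0 + \int_0^t e^{(t-s)L} \left( LM_s + Q(h_s,h_s) \right) ds.
\end{equation}
As long as $|h_s - M_s|_r \leq 2C_0 \varepsilon$, we have $|h_s|_r \leq 3C_0 \varepsilon$, and Lemmas \ref{gap} and \ref{quad} imply
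$$ |h_t - M_t|_r \leq C_0 e^{-\lambda t} \varepsilon + C(n) \, \varepsilon^{3/2}.$$
For small $\varepsilon$, this is less than $2C_0 \varepsilon$, so the bound holds on all of $[0,t_0]$. At the end, $|h_{t_0}|_r \leq \varepsilon/2 + C(n)\varepsilon^{3/2} + \varepsilon^2 \leq \varepsilon$.
\end{proof}

\subsection{Creating a density} \label{density}
Since $\circ$ is discontinuous on the diagonal, a limit of walks is not guaranteed to solve \eqref{boltz} when atoms are present. We therefore work with an inequality. Let $Q'(\mu,\nu)$ be the image under $\circ$ of the restriction of $\mu \otimes \nu$ to $\{x \neq y\}$. A \emph{supersolution} is a family of probability measures $(\nu_t)_{t \geq 0}$, continuous in total variation, such that
\begin{equation} \label{super}
\nu_t \geq e^{-(t-s)} \nu_s + \int_s^t e^{-(t-u)} Q'(\nu_u, \nu_u) \, du \qquad \mbox{for all } s \leq t.
\end{equation}
Every solution of \eqref{boltz} is a supersolution.

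\begin{lem} \label{create}
If $(\nu_t)$ is a supersolution and $\nu_0$ is admissible, then $\nu_2$ is not singular with respect to $\sigma$.
\end{lem}

\begin{proof}
Let $\mathcal{W}(\nu)$ be the smallest family of measures that contains $\nu$ and is closed under $Q'$. By induction and \eqref{super}, for each $\xi \in \mathcal{W}(\nu_s)$ there is a continuous function $c(t) > 0$ such that $\nu_t \geq c(t) \xi$ for $t > s$.

\emph{Step 1: $\nu_1$ has full support.} Let $S$ be the union of the supports of the measures in $\mathcal{W}(\nu_0)$. It contains the support of $\nu_0$ and is contained in that of $\nu_1$. It is closed under $\circ$, by continuity off the diagonal, and it spans $\mathbb{R}^n$ by (i). We show that it is dense, using von Staudt's construction of sums and products.

Gram--Schmidt can be carried out using only $\circ$. Hence, if a subspace is spanned by lines in $S$, then so is its orthogonal complement. The family of these subspaces is thus closed under sums and intersections, and its one-dimensional members are the lines in $S$.

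Take an orthogonal basis $e_1, \dots, e_n$ in $S$. Join $i$ and $j$ if $S$ contains a third line in the plane of $e_i$ and $e_j$. Nonzero projections of lines in $S$ onto coordinate planes are in $S$, so this graph is connected by (i). Rescaling the $e_i$, we may assume that $e_i - e_j \in S$ along the edges of a spanning tree. Let $F_{ij} = \{a \in \mathbb{R} : e_i - a e_j \in S\}$. For distinct $i,j,l$,
$$ \mathrm{span}(e_i - a e_j, e_j - b e_l) \cap \mathrm{span}(e_i, e_l) = \mathrm{span}(e_i - ab e_l),$$
so $F_{ij} F_{jl} \subset F_{il}$. It follows that every $F_{ij}$ contains 1 and then, since $n \geq 3$, that they all equal one set $F$. This set is closed under products and under reciprocals of nonzero elements.

If $a_2, \dots, a_n \in F$, then $e_1 - \sum_{j \geq 2} a_j e_j \in S$, because this line is the intersection over $j \geq 2$ of the hyperplanes spanned by $e_1 - a_j e_j$ and the $e_l$ with $l \neq 1,j$. The identity
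$$ \mathrm{span}(e_1 - a e_2 - b e_3, e_2 - e_3) \cap \mathrm{span}(e_1,e_2) = \mathrm{span}(e_1 - (a+b)e_2)$$
now shows that $F$ is closed under sums, so it contains the positive rationals. The line $e_1 \circ (e_1 - e_2)$ provides a negative element of $F$. Hence $F$ is dense in $\mathbb{R}$ and $S$ is dense in $\Omega$.

\emph{Step 2: a submersion.} By (ii), $\nu_1 \geq e^{-1} \nu_0$ dominates a nonzero measure $\zeta$ which has a density on a submanifold $N$. Let $e_n \in N$ now denote a point in the support of $\zeta$, and let $v \neq 0$ be tangent to $N$ there. Choose an orthonormal basis $e_1, \dots, e_{n-1}$ of $e_n^{\perp}$ with $\langle e_i, v \rangle \neq 0$ for all $i < n$. Define
$$ y_i = x_i \circ w_i \quad (1 \leq i < n), \qquad z = ( \cdots ((x_n \circ y_1) \circ y_2) \cdots ) \circ y_{n-1}.$$
At the point where all $x_i = e_i$ and all $w_i = e_n$, every operation involves two orthogonal lines, and $y_i = e_i$, $z = e_n$. At an orthogonal pair, the derivative of $x \circ y$ is
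$$ \dot{x} - \left( \langle \dot{x}, y \rangle + \langle x, \dot{y} \rangle \right) y.$$
Moving only $w_i$, with velocity $v$, therefore gives $\dot{y}_i = -\langle e_i, v \rangle e_n$ and $\dot{z} = \langle e_i, v \rangle e_i$. So for all $(x_i)$ near $(e_i)$, the map $(w_i) \mapsto z$ is a submersion on a fixed neighborhood of $(e_n, \dots, e_n)$ in $N^{n-1}$. Draw the $x_i$ from $\nu_1$ and the $w_i$ from $\zeta$, restricted to these neighborhoods, which have positive mass by Step 1. Submersions preserve absolute continuity, so the distribution of $z$ is a nonzero absolutely continuous measure. It is dominated by an element of $\mathcal{W}(\nu_1)$ and thus by a multiple of $\nu_2$.
\end{proof}

\subsection{The regular part takes over} \label{entropy}
We extend the entropy to nonnegative measures by $H(\gamma) = \|\gamma\| H(\gamma/\|\gamma\|)$ and $H(0) = 0$. It is nonnegative, lower semicontinuous, homogeneous and convex, and hence subadditive over sums and integrals.

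\begin{lem} \label{regular}
Let $(\nu_t)$ be a supersolution with $\nu_0$ not singular with respect to $\sigma$. There are measures $0 \leq \gamma_t \leq \nu_t$ with $\|\gamma_t\| \to 1$ and $\sup_t H(\gamma_t) < \infty$. Moreover,
$$ \liminf_{t \to \infty} W(\nu_t, \sigma) = 0.$$
\end{lem}

\begin{proof}
\emph{Step 1: collisions with arbitrary measures.} Suppose that $\Phi: \Omega^j \to \Omega$ maps $\sigma^{\otimes j}$ to $\psi \sigma$, where $\psi \in L^q$ and $q > 1$. Let $\pi$ be a probability measure with entropy $E$ relative to $\sigma^{\otimes j}$. Then $\Phi_* \pi$ has entropy at most $E$ relative to $\psi \sigma$, and the Gibbs variational inequality gives
$$ H(\Phi_* \pi) \leq E + \int \log \psi \, d\Phi_* \pi \leq E + \frac{1}{q-1} \left( E + \log \int \psi^q d\sigma \right).$$
By \eqref{kernels}, this applies to $y \mapsto x \circ y$ for fixed $x$, and to $(x_1,x_2) \mapsto x_1 \circ (x_2 \circ y)$ for fixed $y$. We integrate over the fixed line. For any measure $\xi \geq 0$ and any $\gamma, \tilde{\gamma} \geq 0$ of mass at most 1, we obtain
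\begin{equation} \label{mixed}
\begin{split}
H(Q(\xi, \gamma)) &\leq C \|\xi\| \left(1 + H(\gamma)\right), \\
H(Q(\gamma, Q(\tilde{\gamma}, \xi))) &\leq C \|\xi\| \left(1 + H(\gamma) + H(\tilde{\gamma})\right).
\end{split}
\end{equation}

\emph{Step 2: the decomposition.} Abbreviate $J[\xi]_t = \int_0^t e^{-(t-s)} \xi_s \, ds$, and choose a nonzero $\gamma_0 \leq \nu_0$ with bounded density. By \eqref{super},
$$ \nu_t = e^{-t} \gamma_0 + \zeta_t + J[Q'(\nu,\nu)]_t \qquad \mbox{with } \zeta_t \geq 0.$$
We split $\nu$ into a regular part $\gamma$, a part $\alpha$ that has been smoothed once, and a remainder $\beta$ by solving
\begin{align*}
\gamma_t &= e^{-t} \gamma_0 + J[Q'(\nu,\gamma) + Q'(\gamma,\alpha)]_t, \\
\alpha_t &= J[Q'(\gamma,\beta)]_t, \\
\beta_t &= \zeta_t + J[Q'(\alpha + \beta, \alpha + \beta)]_t.
\end{align*}
The Picard iterates started at 0 increase and, by induction, their sum is at most $\nu$. They thus converge to a nonnegative solution. The difference $\xi = \nu - \gamma - \alpha - \beta$ solves $\xi = J[Q'(\nu,\xi) + Q'(\xi, \alpha + \beta)]$, so it vanishes by Gronwall's inequality.

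By \eqref{mixed} and induction, the iterates for $\gamma$ have densities, and $Q' = Q$ in every term containing them. If $E_j(t)$ is 1 plus the supremum of the entropies of the first $j$ of them on $[0,t]$, then \eqref{mixed} also gives $E_{j+1}(t) \leq 1 + H(\gamma_0) + C \int_0^t E_j(s) ds$. Hence $E_j(t) \leq (1 + H(\gamma_0)) e^{Ct}$ and, by lower semicontinuity,
$$ E(t) = 1 + \sup_{s \leq t} H(\gamma_s) < \infty.$$

\emph{Step 3: the masses.} Let $g = \|\gamma_t\|$, $a = \|\alpha_t\|$ and $g_0 = \|\gamma_0\|$. Then
$$ g' = ga \qquad \mbox{and} \qquad a' = -a + g(1 - g - a).$$
In particular, $g \geq g_0$. The quantity $V = 1 - g - g_0 a/4$ lies between $3(1-g)/4$ and $1-g$, and
$$ V' = -ga + \frac{g_0}{4}(1+g)a - \frac{g_0}{4} g (1-g) \leq -\frac{g_0^2}{4} V.$$
Therefore $\|\alpha_t\| + \|\beta_t\| \leq Ce^{-ct}$ with $0 < c < 1$.

\emph{Step 4: the entropy.} Put $I_t = I(\gamma_t/\|\gamma_t\|)$. By Theorem \ref{thm1},
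$$ H(Q(\gamma_t,\gamma_t)) = g H(\gamma_t) - \frac{g^2}{2} I_t \leq H(\gamma_t) - \frac{g_0^2}{2} I_t.$$
The other terms in the equation for $\gamma$ are $Q(\alpha_t + \beta_t, \gamma_t)$ and
$$ Q(\gamma_t, \alpha_t) = \int_0^t e^{-(t-s)} Q(\gamma_t, Q(\gamma_s, \beta_s)) \, ds.$$
By \eqref{mixed} and Step 3, both have entropy at most $Ce^{-ct} E(t)$. Subadditivity gives $H(\gamma_t) \leq Y(t)$, where
$$ Y(t) = e^{-t} H(\gamma_0) + \int_0^t e^{-(t-s)} \left( H(\gamma_s) - \frac{g_0^2}{2} I_s + Ce^{-cs} E(s) \right) ds.$$
Differentiating and using $H(\gamma_t) \leq Y(t)$, we find that for almost every $t$,
$$ Y'(t) \leq -\frac{g_0^2}{2} I_t + Ce^{-ct} \Big( 1 + \sup_{s \leq t} Y(s) \Big).$$
By Gronwall's inequality, $Y$ is bounded. Since $Y \geq 0$, it follows that $\int_0^{\infty} I_t \, dt < \infty$.

Choose $t_j \to \infty$ such that $I_{t_j} \to 0$ and $\gamma_{t_j}$ converges weakly. The limit $\mu$ is a probability measure of finite entropy, so $T$ is continuous $\mu \otimes \mu$-almost everywhere. Mutual information is lower semicontinuous under weak convergence of the joint law, and thus $I(\mu) = 0$. Theorem \ref{thm1} gives $\mu = \sigma$, and so $\nu_{t_j} \to \sigma$ weakly.
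\end{proof}

\subsection{Proof of Theorem \ref{thm2}}
\begin{proof}
By Lemma \ref{create}, Lemma \ref{regular} applies from time 2 on, so $\mu_t$ enters every weak neighborhood of $\sigma$. Iterating Lemma \ref{trap} with $M = 0$ shows that $\mu_t \to \sigma$ weakly. The normalized regular parts have the same limit, and they are uniformly integrable because their entropy is bounded. Lemma \ref{compact} now gives $\|Q(\mu_t,\mu_t) - \sigma\| \to 0$. Since
$$ \mu_t = e^{-t} \mu_0 + \int_0^t e^{-(t-s)} Q(\mu_s,\mu_s) \, ds,$$
the difference $h_t = \mu_t - \sigma$ tends to 0 in total variation. After a shift in time, we may assume that $\|h_0\|$ is as small as we like. By \eqref{duhamel} and Lemma \ref{gap}, the continuous function $N(t) = \sup_{s \leq t} e^{\lambda s} \|h_s\|$ satisfies
$$ N(t) \leq C_0 \|h_0\| + \frac{C_0}{\lambda} N(t)^2.$$
For small $\|h_0\|$, this forces $N(t) \leq 2C_0 \|h_0\|$ for all $t$, which is the upper bound.

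For the lower bound, take $h_0 = \varepsilon \varphi \sigma$, where $\varphi$ is a harmonic of degree 4 with $\int \varphi^2 d\sigma = 1$. The bound on $N$ and \eqref{duhamel} show that $e^{\lambda t} \int \varphi \, dh_t = \varepsilon + O(\varepsilon^2)$, uniformly in $t$. It remains to fix $\varepsilon$ small.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}
\begin{proof}[Proof of (a)]
Let $\varepsilon$ be small and take $r$ from Lemma \ref{trap}. It suffices to prove the statement with $|\mu^{(k)} - \sigma|_r \leq 3C_0 \varepsilon$ in place of $W(\mu^{(k)},\sigma) \leq \varepsilon$.

Consider the curve $\nu_t = \mu^{(\lfloor (m-1)t \rfloor)}$ and its defect. If $\varphi$ is 1-Lipschitz for $d_r$, then by \eqref{drift} the numbers $\int \varphi \, dM_{k/(m-1)}$ form a martingale with increments at most $2/m$. Between these times, $M_t$ moves by at most $2/(m-1)$ in norm. The test functions $\varphi$ form a compact subset of $C(\Omega)$ modulo constants, and $\|M_t\| \leq 2 + 2t$. Applying Azuma's inequality to a finite net, we get for all $t_1, \eta > 0$
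\begin{equation} \label{azuma}
\mathbb{P}\Big( \sup_{t \leq t_1} |M_t|_r > \eta \Big) \leq Ce^{-cm},
\end{equation}
where $c$ and $C$ depend only on $n, r, t_1, \eta$ and not on the matrix.

We claim that there are $t_1, \eta > 0$ such that every curve with
$$ \nu_0 \geq p \tilde{\rho} \ \mbox{ for some } \tilde{\rho} \mbox{ with } W(\tilde{\rho}, \rho) \leq \eta \qquad \mbox{and} \qquad \sup_{t \leq t_1} |M_t|_r \leq \eta$$
satisfies $|\nu_t - \sigma|_r \leq \varepsilon$ for some $t \leq t_1$. Otherwise, there are counterexamples $\nu^j$ for $t_1 = j$ and $\eta = 1/j$. They satisfy $|\nu^j_t - \nu^j_s|_r \leq 2|t-s| + 2/j$ on $[0,j]$. By the Arzel\`a--Ascoli argument, a subsequence converges weakly, locally uniformly in time. The limit satisfies $\|\nu_t - \nu_s\| \leq 2|t-s|$ and $\nu_0 \geq p\rho$, so $\nu_0$ is admissible.

Tested against a Lipschitz function $\varphi \geq 0$, inequality \eqref{super} holds for $\nu^j$ up to an error that tends to 0, because the defect tends to 0 and $Q \geq Q'$. The function $1_{\{x \neq y\}} \varphi(x \circ y)$ is lower semicontinuous, so by Fatou's lemma the limit is a supersolution. But $|\nu_t - \sigma|_r \geq \varepsilon$ for all $t$, which contradicts Lemmas \ref{create} and \ref{regular}. This proves the claim.

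By the claim and \eqref{azuma}, with probability at least $1 - Ce^{-cm}$ there is a first step $k \leq t_1 m$ at which $|\mu^{(k)} - \sigma|_r \leq \varepsilon$. Divide the subsequent steps into blocks of length $t_0(m-1)$. By the Markov property and \eqref{azuma}, the defect of a given block exceeds $\varepsilon^2$ with probability at most $Ce^{-c_1 m}$. With probability at least $1 - Ce^{-c_1 m/2}$, this happens in none of the first $\lceil e^{c_1 m/2} \rceil$ blocks, and Lemma \ref{trap} then applies to each of them in turn.
\end{proof}

\begin{proof}[Proof of (b)]
We show that every matrix freezes within $3n^2 m$ steps with probability at least $e^{-9n^2 m}$. This implies $\mathbb{E}\, \tau \leq 3n^2 m \, e^{9n^2 m} \leq e^{11 n^2 m}$. Prescribing every step would lose a factor $\log m$ in the exponent, so we work in batches of doubling size.

First, at most $n^2/2$ prescribed steps perform Gram--Schmidt on a maximal independent set of rows. They occur with probability at least $m^{-n^2} \geq e^{-n^2 m}$ and produce rows $e_1, \dots, e_q$ forming an orthonormal basis of the row space. A row equal to $\pm e_i$ is a \emph{copy} of $e_i$, and all other rows are \emph{loose}. Consider the property
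\begin{quote}
$P(a)$: for each $i$, either there are at least $a$ copies of $e_i$ or all loose rows are orthogonal to $e_i$.
\end{quote}
At this point $P(1)$ holds. If $P(a)$ holds for some $a > m$, then there are no loose rows and the matrix is frozen.

Suppose that $P(a)$ holds with $a \leq m$. For $l = 1, \dots, q$ in turn, select $a$ loose rows that are not orthogonal to $e_l$, or all of them if there are fewer. Then, for each $i \neq l$ in turn, take the selected rows that are not orthogonal to $e_i$ and orthogonalize each of them against some copy of $e_i$. We call this a batch. The selected rows end up as copies of $e_l$. No copy is altered and no vanishing coordinate becomes nonzero, so $P(a)$ holds throughout and $P(2a)$ holds at the end.

A nonempty batch has $b \leq a$ rows. They may be treated in any order, and each has at least $a$ possible partners. The next $b$ steps thus carry out the batch with probability at least
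$$ \frac{b! \, a^b}{m^{2b}} \geq \left( \frac{b}{em} \right)^b \left( \frac{a}{m} \right)^b \geq \left( \frac{a}{em} \right)^{2a},$$
where we used that $s \log(em/s)$ increases on $(0,m]$. There are at most $n^2$ batches for each power of two $a \leq m$, and
$$ \sum_a a \leq 2m, \qquad \sum_a a \log \frac{em}{a} \leq m \sum_{j \geq 0} \frac{1 + j \log 2}{2^j} \leq 4m.$$
All batches together take at most $2n^2 m$ steps and occur with probability at least $e^{-8n^2 m}$.
\end{proof}

\subsection{Remark.}
The proof of (a) also justifies calling \eqref{boltz} the mean-field limit. Suppose that $\mu_0$ has no atoms. Given $x \neq z$, the equation $x \circ y = z$ determines $y$, so the Picard iterates for \eqref{boltz} have no atoms either, and $Q = Q'$ along them. Every supersolution starting at $\mu_0$ dominates these iterates and hence equals $\mu_t$. By \eqref{azuma} and the compactness argument above, if $\mu^{(0)} \to \mu_0$ weakly as $m \to \infty$, then $W(\mu^{(\lfloor (m-1)t \rfloor)}, \mu_t) \to 0$ in probability, locally uniformly in $t$.

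\subsection{The case $A \in \mathbb{R}^{m \times 2}$} \label{plane}
In the plane, $x \circ y = y^{\perp}$ for all $x \neq y$. For a measure with a density, the two outgoing lines are independent and no entropy is produced. The behavior of the walk is then decided by fluctuations.

Assign to a row $x$ the cross $\{x, x^{\perp}\}$. In the step \eqref{step}, row $j$ adopts the cross of row $i$. This is Moran's model of genetic drift \cite{moran}, and the matrix is frozen exactly when a single cross is left. Tracing ancestry backwards in time, $q$ lineages become $q-1$ with probability $q(q-1)/(m(m-1))$ per step. Therefore
$$ \mathbb{E}\, \tau \leq \sum_{q=2}^{m} \frac{m(m-1)}{q(q-1)} = (m-1)^2,$$
with equality if the initial crosses are distinct. The four clusters seen in \cite{stein} are the four arms of the surviving cross.

\end{document}
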